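\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\col}{\mathrm{col}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\LARGE\bf A Short Proof of Nominal Practical Stability for\\
Data-driven Kernel-based Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of
Liu, Li, Wang, and Xie on data-driven kernel-based predictive control
(DDKPC). The theorem asserts recursive feasibility and practical
stability on a prescribed sublevel set, given noise-free data, a locally
exponentially stabilizable and detectable plant, a long horizon, and a
small uniform kernel error. We keep its hypotheses, including the tacit
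ones that the optimization problem is well posed and the local feedback
is admissible. We take the detectability rate small enough for the stated
lower bound to hold, which restricts no plant and cannot be omitted.
The proof compares the DDKPC cost with the infinite-horizon cost of the
plant, capped at the prescribed level. One telescoping sum then replaces
the search for a small intermediate state, the shifted candidate
solution, and the term-by-term estimate of its cost. At a fixed horizon,
the resulting Lyapunov offset is of the order of the kernel error rather
than its square root.
\end{abstract}

\section{Introduction}
Model predictive control (MPC) can stabilize a plant without terminal
ingredients if it looks far enough ahead \cite{grimm,gruene}. This is
attractive when only input-output data are available, because terminal
sets and costs are then hard to design. For linear plants, a data-driven
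scheme of this kind was analyzed in \cite{bongard}. For nonlinear plants,
Liu, Li, Wang, and Xie \cite{liu} proposed data-driven kernel-based
predictive control (DDKPC), which builds on the multi-step kernel
predictor of \cite{huang}. Their main result \cite[Theorem~1]{liu} gives
recursive feasibility and a practical Lyapunov function.

The proof in \cite{liu} follows the pattern of \cite{grimm,kma,bongard}.
It imports a local cost bound, finds a time at which the planned
trajectory is near the origin, and checks that a local feedback applies
there. It then splices this feedback onto the shifted plan and estimates
three groups of terms in the cost of the resulting candidate. The kernel
error is carried through each stage, which leads to two conditions on
the horizon and two on the error.

We avoid this construction by working with a function $Z$ that depends
neither on the data nor on the horizon. It is the infinite-horizon cost
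of the plant plus the storage function, capped at the level of interest.
Capping preserves the Bellman inequality and makes the local quadratic
bound global. Consequently, we never need to know where a planned
trajectory goes.

The paper contributes the following, under the assumptions and
conventions of Sections~\ref{sec:pre} and \ref{sec:scheme}.
\begin{itemize}
\item[c1)] The nominal theorem is derived from one cost comparison and
one telescoping sum, with one condition on the horizon and one on the
kernel error $\bar d$. No lemma of \cite{liu} and no MPC stability
theorem is invoked.
\item[c2)] The constants are explicit and independent of the number of
data points. At a fixed horizon, the offset in the decrease inequality is
$O(\bar d)$, against $O(\bar d^{1/2})$ in \cite{liu}.
\item[c3)] An example shows that the lower bound in the theorem requires
a normalization of the detectability rate. This normalization is always
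available.
\end{itemize}

Our argument relates to earlier work as follows.
\begin{itemize}
\item \emph{Compared with \cite{liu,bongard}.}
The scheme, the theorem, and the Lyapunov candidate are those of
\cite{liu}, whose linear counterpart is \cite[Theorem~2]{bongard}. We
also borrow from them the device of letting the slack absorb the
prediction error. The derivation of the decrease inequality is different.
\item \emph{Compared with relaxed dynamic programming.}
The weights in our telescoping sum come from the convergence proof for
value iteration by Lincoln and Rantzer \cite{lincoln}; see \cite{gruene}
for MPC. We apply them to the rotated stage cost known from economic MPC
\cite{angeli}. Extending a local cost bound to a sublevel set is also
standard \cite{boccia,kma}. What we add is the cap, which lets these
tools act along an arbitrary input sequence under a purely local
stabilizability assumption.
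\item \emph{Compared with \cite{kzg,bold,moldenhauer}.}
Horizon bounds of the same logarithmic form as ours appear in these works
under cost controllability on the whole state set. The model is exact in
\cite{kzg}. In \cite{bold,moldenhauer}, it is a Lipschitz one-step
surrogate whose error vanishes at the origin, and exponential stability
follows from continuity estimates for the value function. The DDKPC
predictor need not have this structure, and we use no such estimate.
\end{itemize}

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm,
$\|x\|_Q^2=x^\top Qx$, $\col(\cdot)$ for stacking, and
$x_{[i,j]}=\col(x_i,\dots,x_j)$. The $a$-th entry of a vector is
$x_{[a]}$, the $a$-th row of a matrix is $A_{[a,:]}$, and $\mathbf e_j$
is the $j$-th unit vector. The class $\mathcal K_\infty$ consists of the
continuous increasing bijections of $[0,\infty)$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
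This section recalls the setting of \cite{liu}, with the assumptions
numbered as they are there.

\subsection{Problem formulation}
The plant has input $u_t\in\U\subset\R^m$ and output $y_t\in\R^p$. The
equilibrium to be stabilized is placed at the origin.

\begin{assumption}\label{as:io}
For a known integer $\eta\ge1$, the input-output behavior of the plant is
described by
\begin{equation}\label{eq:sys}
\xi_{t+1}=f(\xi_t,u_t),\qquad y_t=b(\xi_t),
\end{equation}
where $\xi_t=\col(u_{[t-\eta,t-1]},y_{[t-\eta,t-1]})$.
\end{assumption}

The stage cost is $\ell(u,y)=\|u\|_R^2+\|y\|_Q^2$ with $Q,R\succ0$, and
$\bar\lambda$ is the largest of the eigenvalues of $Q$ and $R$. Given a
state $\xi$ and an input sequence $u$, let $x_0=\xi$ and
$x_{i+1}=f(x_i,u_i)$. The true finite- and infinite-horizon costs are
\begin{align*}
C_L(\xi,u)&:=\sum_{i=0}^{L-1}\ell(u_i,b(x_i)),\\
V_\infty(\xi)&:=\inf_{u_0,u_1,\ldots\in\U}C_\infty(\xi,u)\in[0,\infty].
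\end{align*}

\subsection{Kernel-based multi-step predictor}
For a horizon $L$ and $\zeta=\col(\xi,u)$ with $u\in\R^{mL}$, let
$q(\zeta):=\col(b(x_0),\dots,b(x_{L-1}))$ be the true output sequence.
The windows of a noise-free offline trajectory provide points
$\zeta^{\rm d}_1,\dots,\zeta^{\rm d}_{N_c}$ in a set $\Omega$, together
with $Y_F=[q(\zeta^{\rm d}_1)\ \cdots\ q(\zeta^{\rm d}_{N_c})]$.

\begin{assumption}\label{as:rkhs}
Each $q_{[a]}$ lies in the reproducing kernel Hilbert space $\mathcal H$
of a continuous positive semidefinite kernel $K$ on $\Omega$, and
$\|q_{[a]}\|_{\mathcal H}\le\Gamma$.
\end{assumption}

Fix a regularization parameter $\gamma>0$, and put
$G:=[K(\zeta^{\rm d}_i,\zeta^{\rm d}_j)]_{i,j}+\gamma I\succ0$ and
$\mathbf k(\zeta):=[K(\zeta^{\rm d}_j,\zeta)]_j$.

\begin{assumption}\label{as:d}
The constant $\bar d>0$ satisfies, for all $a$ and all $\zeta\in\Omega$,
\begin{multline*}
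\big(\Gamma^2-Y_{F[a,:]}G^{-1}Y_{F[a,:]}^\top\big)\\
\times\big(K(\zeta,\zeta)-\mathbf k(\zeta)^\top G^{-1}\mathbf k(\zeta)\big)
\le\bar d^{\,2}.
\end{multline*}
\end{assumption}

\begin{assumption}\label{as:k}
The kernel satisfies $|K|\le\bar k$ on $\Omega\times\Omega$.
\end{assumption}

The first estimate below is the known error bound that \cite{liu} takes
from \cite{lahr}. We include the classical projection argument because it
also yields the second.

\begin{lemma}\label{lem:kernel}
Under Assumptions~\ref{as:io}--\ref{as:k}, let $\zeta\in\Omega$,
$g=G^{-1}\mathbf k(\zeta)$, and $e=Y_Fg-q(\zeta)$. Then
$\|e\|^2\le pL\bar d^{\,2}$ and $\|g\|^2\le\bar k/\gamma$.
\end{lemma}
\begin{proof}
In $\mathcal H\times\R^{N_c}$, the vectors
$\psi_j=(K(\cdot,\zeta^{\rm d}_j),\sqrt\gamma\,\mathbf e_j)$ have Gram
matrix $G$. Let $P$ project onto their orthogonal complement, and put
$v=(q_{[a]},0)$ and $v'=(K(\cdot,\zeta),0)$. Then
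$Pv'=v'-\sum_jg_{[j]}\psi_j$, so $\langle Pv,Pv'\rangle=-e_{[a]}$. The two
factors in Assumption~\ref{as:d} bound $\|Pv\|^2$ and $\|Pv'\|^2$, whence
$|e_{[a]}|\le\bar d$. The second component of $Pv'$ is $-\sqrt\gamma\,g$,
so $\gamma\|g\|^2\le\|v'\|^2\le\bar k$.
\end{proof}

The last two assumptions express local stabilizability and detectability.
Their versions in \cite{liu} also involve disturbances and continuity
requirements, which we do not need.

\begin{assumption}\label{as:stab}
There are a function $V_s$, a feedback $\kappa$, and constants
$c_{s,l},c_{s,u},\delta^{loc}>0$ and $\rho_s\in(0,1)$ such that
$c_{s,l}\|\xi\|^2\le V_s(\xi)\le c_{s,u}\|\xi\|^2$, and
$V_s(f(\xi,\kappa(\xi)))\le\rho_sV_s(\xi)$ holds on
$\mathbb X_\delta:=\{\xi:V_s(\xi)\le\delta^{loc}\}$.
\end{assumption}

\begin{assumption}\label{as:det}
There are a function $V_o$ and constants $c_{o,l},c_{o,u},\epsilon_o>0$
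such that, for all $\xi$ and $u$,
$c_{o,l}\|\xi\|^2\le V_o(\xi)\le c_{o,u}\|\xi\|^2$ and
\begin{multline}\label{eq:det}
V_o(f(\xi,u))-V_o(\xi)\\
\le-\epsilon_o\|\xi\|^2+\tfrac12\|b(\xi)\|_Q^2+\|u\|_R^2 .
\end{multline}
\end{assumption}

Decreasing $\epsilon_o$ preserves \eqref{eq:det}, so we take
\begin{equation}\label{eq:norm}
\epsilon_o\le c_{o,l}.
\end{equation}
The same choice is made in \cite[proof of Theorem~3]{liu}.
Section~\ref{sec:norm} shows that the nominal theorem needs it too.

\section{Data-driven Kernel-based Predictive Control}
We now state the controller and prove its nominal guarantees.

\subsection{DDKPC scheme}\label{sec:scheme}
Given weights $\lambda_h,\lambda_g>0$, the controller of \cite{liu} solves
\begin{subequations}\label{eq:ocp}
\begin{align}
J_L^*(\xi):=\min_{g,\bar u,\bar y,h}\ &
\sum_{i=0}^{L-1}\ell(\bar u_i,\bar y_i)
+\frac{\lambda_h}{\bar d}\|h\|^2+\lambda_g\bar d\|g\|^2\\
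\text{s.t.}\ \ &Gg=\mathbf k(\col(\xi,\bar u)),\\
&Y_Fg=\bar y+h,\qquad \bar u\in\U^L
\end{align}
\end{subequations}
at $\xi=\xi_t$, and applies the first element $u_t=\bar u_0^*$ of an
optimal input $\bar u^*$.

Three conventions are implicit in \cite{liu} and remain in force
throughout.
\begin{itemize}
\item[i)] The predictor is defined wherever the controller is run. That
is, the closed-loop states lie in
$\Xi:=\{\xi:\{\xi\}\times\U^L\subset\Omega\}$, as is automatic when
$\Omega$ is the whole space.
\item[ii)] The minimum in \eqref{eq:ocp} is attained whenever the problem
is feasible, as is automatic when $\U$ is closed.
\item[iii)] The local feedback is admissible:
$\kappa(\mathbb X_\delta)\subset\U$.
\end{itemize}

\subsection{Closed-loop guarantees}
The kernel enters the stability proof only through the following
comparison between the DDKPC cost and the true cost. Let
\[
c:=\lambda_hpL+\lambda_g\bar k/\gamma,\qquad
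\nu:=\bar\lambda\bar d/\lambda_h .
\]

\begin{lemma}[Cost comparison]\label{lem:compare}
Under Assumptions~\ref{as:io}--\ref{as:k}, Problem~\eqref{eq:ocp} is
feasible at every $\xi\in\Xi$. For every $u\in\U^L$ and every optimal
input $\bar u^*$,
\begin{subequations}
\begin{align}
J_L^*(\xi)&\le C_L(\xi,u)+c\bar d,\label{eq:up}\\
C_L(\xi,\bar u^*)&\le(1+2\nu)\big(J_L^*(\xi)+c\bar d\big).\label{eq:down}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Let $\zeta=\col(\xi,u)$, and take $g$ and $e$ from
Lemma~\ref{lem:kernel}. The point $(g,\bar u,\bar y,h)=(g,u,q(\zeta),e)$
is feasible, and its two penalties total at most $c\bar d$. This proves
\eqref{eq:up}.

At an optimal point, the true output sequence is $\bar y^*+h^*-e^*$,
where $e^*$ is the error of Lemma~\ref{lem:kernel} at
$\col(\xi,\bar u^*)$. Put $S=\sum_i\ell(\bar u_i^*,\bar y_i^*)$. The
triangle and Cauchy--Schwarz inequalities give
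\begin{align*}
C_L(\xi,\bar u^*)
&\le\big(S^{1/2}+\bar\lambda^{1/2}\|h^*\|+\bar\lambda^{1/2}\|e^*\|\big)^2\\
&\le(1+2\nu)\Big(S+\frac{\lambda_h}{\bar d}\|h^*\|^2
+\frac{\lambda_h}{\bar d}\|e^*\|^2\Big).
\end{align*}
In the last bracket, the first two terms total at most $J_L^*(\xi)$ and
the third is at most $c\bar d$.
\end{proof}

The next lemma concerns the plant alone. Fix a level $\bar Y>0$ and
define the capped cost
\begin{equation}\label{eq:Z}
Z(\xi):=\min\{V_\infty(\xi)+V_o(\xi),\,\bar Y\}.
\end{equation}
With $\delta_s:=\delta^{loc}/c_{s,u}$, set
\begin{gather*}
\gamma_s:=\frac{\bar\lambda c_{s,u}}{c_{s,l}(1-\rho_s)},\qquad
\gamma_{\bar Y}:=\max\Big\{\gamma_s+c_{o,u},\frac{\bar Y}{\delta_s}\Big\},\\
\mu:=\epsilon_o/\gamma_{\bar Y},\qquad \theta:=(1-\mu)^{L-1}.
\end{gather*}
Note that $0<\mu<1$ by \eqref{eq:norm}.

\begin{lemma}[Capped cost]\label{lem:cap}
Under Assumptions~\ref{as:io}, \ref{as:stab}, \ref{as:det} and
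\eqref{eq:norm}, every $\xi$ and every $u\in\U^L$ satisfy
\begin{subequations}
\begin{align}
Z(\xi)&\le\gamma_{\bar Y}\|\xi\|^2,\label{eq:Zbound}\\
(1-\theta)Z(f(\xi,u_0))&\le C_L(\xi,u)+V_o(\xi)-\epsilon_o\|\xi\|^2.
\label{eq:Zstep}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
If $\|\xi\|^2>\delta_s$, then \eqref{eq:Zbound} follows from
$Z\le\bar Y$. Otherwise $\xi\in\mathbb X_\delta$, and the trajectory
under $\kappa$ stays in $\mathbb X_\delta$ with
$\|x_i\|^2\le(c_{s,u}/c_{s,l})\rho_s^i\|\xi\|^2$. Its $i$-th input and
output are blocks of $x_{i+1}$, so its $i$-th stage cost is at most
$\bar\lambda\|x_{i+1}\|^2$. Summing gives
$V_\infty(\xi)\le\gamma_s\|\xi\|^2$, and hence \eqref{eq:Zbound}.

Now let $x_i$ be the trajectory from any $\xi$ under any $u\in\U^L$. The
rotated stage cost $r_i:=\ell(u_i,b(x_i))+V_o(x_i)-V_o(x_{i+1})$ has two
lower bounds,
\begin{subequations}
\begin{align}
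r_i&\ge\epsilon_o\|x_i\|^2\ge\mu Z(x_i),\label{eq:r1}\\
r_i&\ge Z(x_i)-Z(x_{i+1}).\label{eq:r2}
\end{align}
\end{subequations}
The first follows from \eqref{eq:det} and \eqref{eq:Zbound}. For the
second, prepending $u_i$ to an input sequence shows that
$(V_\infty+V_o)(x_i)\le r_i+(V_\infty+V_o)(x_{i+1})$, and this survives
the cap because $r_i\ge0$.

Let $w_i:=1-(1-\mu)^{L-i}$, so that $w_i=w_{i+1}+\mu(1-w_{i+1})$.
Averaging \eqref{eq:r1} and \eqref{eq:r2} with weights $1-w_{i+1}$ and
$w_{i+1}$ gives
\[
r_i\ge w_iZ(x_i)-w_{i+1}Z(x_{i+1}).
\]
Sum over $i=1,\dots,L-1$, use $w_1=1-\theta$ and $w_L=0$, and add
$r_0\ge\epsilon_o\|\xi\|^2$. Since $V_o(x_L)\ge0$, we obtain
\[
\epsilon_o\|\xi\|^2+(1-\theta)Z(x_1)\le\sum_{i=0}^{L-1}r_i
\le C_L(\xi,u)+V_o(\xi),
\]
which is \eqref{eq:Zstep}.
\end{proof}

The two lemmas combine into the main result, which concerns the Lyapunov
candidate $Y_L:=J_L^*+V_o$.

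\begin{theorem}[Nominal stability guarantees]\label{thm:main}
Suppose that Assumptions~\ref{as:io}--\ref{as:det} hold, with
\eqref{eq:norm} and conventions i)--iii). Let $\bar Y>0$ and
\[
L>L_{\bar Y}:=1+\mu^{-1}\ln(1/\mu).
\]
Then there are $a_L\in(0,1)$,
$\hat\alpha_s,\alpha_Y\in\mathcal K_\infty$, and $\bar d_0>0$, which
depend on $L$ but not on the offline data, with the following property.
If $\bar d\le\bar d_0$ and $Y_L(\xi_0)\le\bar Y$, then, for all $t\ge0$,
Problem~\eqref{eq:ocp} is feasible, $Y_L(\xi_t)\le\bar Y$, and
\begin{subequations}\label{eq:main}
\begin{gather}
\epsilon_o\|\xi_t\|^2\le Y_L(\xi_t)
\le\gamma_{\bar Y}\|\xi_t\|^2+\hat\alpha_s(\bar d),\label{eq:main:a}\\
Y_L(\xi_{t+1})-Y_L(\xi_t)
\le-a_L\epsilon_o\|\xi_t\|^2+\alpha_Y(\bar d).\label{eq:main:b}
\end{gather}
\end{subequations}
\end{theorem}
\begin{proof}
The choice of $L$ gives $\theta\le\exp(-\mu(L-1))<\mu$. Define
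\begin{gather*}
a_L:=\frac{1-\theta/\mu}{1-\theta}\in(0,1),\qquad
\hat\alpha_s(\bar d):=c\bar d,\\
\alpha_Y(\bar d):=\frac{2\bar d}{1-\theta}
\Big(c+\frac{\bar\lambda}{\lambda_h}(\bar Y+c\bar d)\Big),
\end{gather*}
and choose $\bar d_0>0$ with
$c\bar d_0+\alpha_Y(\bar d_0)<a_L\mu\bar Y$. Feasibility is part of
Lemma~\ref{lem:compare}. We argue by induction on $t$, assuming that
$Y:=Y_L(\xi_t)\le\bar Y$.

\emph{Step I.} By \eqref{eq:up} and $C_L\le C_\infty$, we have
$J_L^*\le V_\infty+c\bar d$ on $\Xi$. Hence, for all $\xi\in\Xi$,
\begin{equation}\label{eq:YZ}
\min\{Y_L(\xi),\bar Y\}-c\bar d\le Z(\xi)\le\gamma_{\bar Y}\|\xi\|^2 .
\end{equation}
At $\xi_t$, this is the upper bound in \eqref{eq:main:a}. The lower bound
follows from $Y_L\ge V_o$ and \eqref{eq:norm}.

\emph{Step II.} Let $M:=\min\{Y_L(\xi_{t+1}),\bar Y\}$. Apply
\eqref{eq:YZ} at $\xi_{t+1}$, then \eqref{eq:Zstep} at $\xi_t$ with
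$u=\bar u^*$, and then \eqref{eq:down} with $J_L^*(\xi_t)\le\bar Y$:
\[
(1-\theta)(M-c\bar d)\le Y-\epsilon_o\|\xi_t\|^2+c\bar d
+2\nu(\bar Y+c\bar d).
\]
Subtract $(1-\theta)(Y-c\bar d)$ from both sides and divide by
$1-\theta$. Since $\mu(Y-c\bar d)\le\epsilon_o\|\xi_t\|^2$ by Step~I,
\begin{align}
M-Y&\le\frac{\theta(Y-c\bar d)-\epsilon_o\|\xi_t\|^2}{1-\theta}
+\alpha_Y(\bar d)\nonumber\\
&\le-a_L\epsilon_o\|\xi_t\|^2+\alpha_Y(\bar d).\label{eq:M}
\end{align}

\emph{Step III.} Inserting the same bound from Step~I into \eqref{eq:M}
gives
\begin{equation}\label{eq:contract}
M\le(1-a_L\mu)Y+c\bar d+\alpha_Y(\bar d)<\bar Y,
\end{equation}
by the choice of $\bar d_0$. Therefore $Y_L(\xi_{t+1})=M<\bar Y$. This
closes the induction and turns \eqref{eq:M} into \eqref{eq:main:b}.
\end{proof}

Our $\bar d_0$ depends on $L$, as does the one constructed in the proof
in \cite{liu}. The wording of \cite[Theorem~1]{liu}, however, introduces
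$\bar d_0$ before $L$, and it asserts only feasibility and
\eqref{eq:main}. That reading also holds, with any choice of threshold.

\begin{corollary}\label{cor:order}
In the setting of Theorem~\ref{thm:main}, for each $L>L_{\bar Y}$ the
functions $\hat\alpha_s,\alpha_Y\in\mathcal K_\infty$ can be enlarged so
that $Y_L(\xi_0)\le\bar Y$ implies feasibility and \eqref{eq:main} for
all $t\ge0$, whatever the value of $\bar d>0$.
\end{corollary}
\begin{proof}
Only $\bar d>\bar d_0$ needs attention. Fix $u\in\U^L$. The reproducing
property gives $|q_{[a]}|\le\Gamma\bar k^{1/2}$, so
$C_L(\cdot,u)\le B:=\bar\lambda(\|u\|^2+pL\Gamma^2\bar k)$ on $\Xi$. By
Lemma~\ref{lem:compare}, both $J_L^*(\xi_t)$ and
$\ell(u_t,y_t)\le C_L(\xi_t,\bar u^*)$ are at most
$\beta(\bar d):=(1+2\bar\lambda\bar d/\lambda_h)(B+2c\bar d)$ for all
$t$. Assumption~\ref{as:det} and \eqref{eq:norm} then give
\eqref{eq:main} with both offsets equal to $2\beta(\bar d)$. It suffices
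to add the $\mathcal K_\infty$ function $2\beta(\bar d)\bar d/\bar d_0$
to $\hat\alpha_s$ and to $\alpha_Y$.
\end{proof}

Invariance of the sublevel set is not claimed for $\bar d>\bar d_0$.

\section{Discussions}
This section compares our constants with those of \cite{liu} and explains
the role of \eqref{eq:norm}. The proof above depends on neither
discussion.

\subsection{Size of the constants}
In the setting of Theorem~\ref{thm:main}, iterating \eqref{eq:contract}
yields
\[
\epsilon_o\|\xi_t\|^2\le(1-a_L\mu)^tY_L(\xi_0)
+\frac{c\bar d+\alpha_Y(\bar d)}{a_L\mu}.
\]
With $L$ and the other parameters fixed, the last term is $O(\bar d)$ as
$\bar d\to0$. The function $\alpha_Y$ obtained in \cite{liu} contains a
cross term of order $\bar d^{1/2}$. Moreover, $1-a_L$ decays
geometrically in $L$ here, and like $1/L$ there.

The statement in \cite{liu} does not specify $L_{\bar Y}$. In terms of
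our constants, its proof requires
\[
L-1>\max\Big\{\frac{\bar Y}{\delta_s\epsilon_o},\,
\frac{\gamma_s}{\epsilon_o\mu}\Big\}.
\]
Our threshold is no larger when $\ln(1/\mu)\le\gamma_s/\epsilon_o$. As
$\bar Y\to\infty$, it is larger by a logarithmic factor.

\subsection{Normalization of the detectability rate}\label{sec:norm}
The lower bound in \eqref{eq:main:a} is derived in \cite{liu} by using
\eqref{eq:det} with the predicted output in place of the true one.
Without \eqref{eq:norm}, that bound does not follow from
Assumptions~\ref{as:io}--\ref{as:det}. It can fail for any $L$ and
arbitrarily small $\bar d$, with $\Gamma$, $\bar k$, and $\gamma$ held
fixed.

Take the scalar plant $y_t=u_{t-1}$ with $\eta=1$, $\U=[-1,1]$, $Q=6$,
and $R=1$. Writing $\xi=(v,z)$, we have $f(\xi,u)=(u,v)$ and $b(\xi)=v$.
Assumption~\ref{as:stab} holds with $\kappa=0$ and $V_s=2v^2+z^2$.
Assumption~\ref{as:det} holds with $V_o=v^2+2z^2$ and $\epsilon_o=2$,
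whereas $c_{o,l}=1$.

Let $\Omega=[-1,1]^{L+2}$ and $0<\tau\le1/2$. Choose a continuous
$\chi:\Omega\to[0,1]$ that equals $0$ for $\|\zeta\|\le\tau$ and $1$ for
$\|\zeta\|\ge2\tau$, and set
\[
K(\zeta,\zeta')=\Phi(\zeta)^\top\Phi(\zeta'),\qquad
\Phi=\col(\chi q,(1-\chi)q).
\]
Assumptions~\ref{as:rkhs} and \ref{as:k} hold with $\Gamma^2=2$ and
$\bar k=L$. Let the offline input, applied from rest, consist of $n$ unit
impulses, each preceded and followed by $L+2$ zeros. Every
$\zeta_j^{\rm d}$ has entries in $\{0,1\}$, so
$\Phi(\zeta_j^{\rm d})=\col(q(\zeta_j^{\rm d}),0)$. Also,
$Y_FY_F^\top=nI$. The second factor in Assumption~\ref{as:d} therefore
equals
\[
\Big((1-\chi)^2+\frac{\gamma\chi^2}{n+\gamma}\Big)\|q\|^2
\le4\tau^2+\frac{\gamma L}{n+\gamma},
\]
so $\bar d$ can be made arbitrarily small by taking $\tau$ small and $n$
large. At $\xi_0=(\tau,0)$ we have $\mathbf k(\col(\xi_0,0))=0$. Hence
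$(g,\bar u,\bar y,h)=0$ is feasible and $J_L^*(\xi_0)=0$, which gives
$Y_L(\xi_0)=\tau^2<\epsilon_o\|\xi_0\|^2$.

\section{Conclusion}
The nominal DDKPC theorem rests on two facts. The optimized cost is close
to the true cost, and the true cost of any admissible input sequence
controls the capped infinite-horizon cost at the next state. Together
they give the Lyapunov decrease and the invariance of the sublevel set,
with no shifted candidate solution. The noisy and time-varying extensions
in \cite{liu} were not treated here, and adapting the argument to them is
left for future work.

\end{document}
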